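\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,times,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Eff}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Poi}{\mathrm{Poi}}

\title[An entropy formula for renewal clocks]{An entropy formula for renewal clocks in optimal execution with multiplicative price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sale of a large position under multiplicative price impact, when trades take place only at the times of an independent stationary renewal process. The log-price is a L\'evy process with completely monotone jumps, for instance a Brownian motion with drift. The efficiency of a clock is the ratio of its value function to that of continuous trading. The ratio is taken after averaging over the initial price with a power weight or, if there are no upward jumps, at any price below the selling barrier. We prove that minus the logarithm of the efficiency is an average of relative entropies of the waiting time, with respect to a probability measure that does not depend on the clock. This gives the exact worst-case ratio between any two such clocks. Equally spaced trading is strictly more efficient than every other renewal clock of the same rate, and its Erlang approximations improve monotonically. Its efficiency lies between those of the Poisson clocks with $1$ and $\sqrt{12}$ times its rate, and both factors are sharp. With jumps of a fixed size, a random clock can beat the equally spaced one.
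\end{abstract}

\maketitle

\section{Introduction}

An execution algorithm has to decide how much to sell, and it also has to decide when to look at the market. This work is about the second decision. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} solved the multiplicative impact model of Guo and Zervos \cite{GZ} when decisions are taken at the arrival times of a Poisson process. Among their reasons were that such a clock is a tractable substitute for trading at constant intervals, and that it makes the seller harder to predict. Their solution raises three questions. Which clock is best for a given trading rate? How much can be lost by randomising it? What does the Poisson formula say, rigorously, about constant intervals?

We answer these questions for stationary renewal clocks, at every trading rate. The log-price may be any L\'evy process with completely monotone jumps and a suitable exponential moment. This class contains the Black--Scholes, Kou, variance gamma and normal inverse Gaussian models. We measure a clock with gap distribution $G$ by its \emph{efficiency} $\Eff(G)$, the fraction of the value of continuous trading that it retains. In the model of \cite{HMP} this fraction is the same for all inventories and all prices below the selling barrier. In general we form it after averaging over the initial price with a power weight.

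Our main result, Theorem \ref{thm:entropy}, is the identity
\begin{equation}\label{eq:intro}
\Eff(G)=\exp\Big\{-\int K_G(s)\,\Lambda(\diff s)\Big\}.
\end{equation}
Here $K_G(s)$ is the relative entropy of the law of the first waiting time, tilted by $\e^{-st}$, with respect to the untilted law. It depends only on the clock. The probability measure $\Lambda$ depends only on the market and the weight. This separation has the following consequences within the above classes of clocks and markets.
\begin{enumerate}[(a)]
\item The infimum of $\Eff(G)/\Eff(G')$ over all markets is $\exp\{-\sup_s(K_G-K_{G'})(s)\}$. Thus $G$ is always at least as efficient as $G'$ if and only if $K_G\le K_{G'}$.
\item The equally spaced clock is the unique most efficient renewal clock of a given rate. The efficiencies of the Erlang clocks of that rate increase to its efficiency.
\item A Poisson clock of the same rate retains at least a fraction $c_*\approx0.716$ of this optimum, and a Poisson clock running $\sqrt{12}$ times as fast exceeds it. Both constants are sharp.
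\end{enumerate}
Statement (b) recalls the principle that regular arrivals minimise delay in a queue \cite{Ha}, but it cannot be explained by a general preference for less variable gaps. A mean-preserving spread of the gaps can raise the efficiency in a Black--Scholes market (Remark \ref{rem:spread}). Moreover, (b) fails for some prices with jumps of a fixed size (Proposition \ref{prop:counter}).

The closest earlier work concerns perpetual options with restricted exercise dates. Dupuis and Wang solved the Poisson case \cite{DW1} and studied fine regular grids \cite{DW2}. P\'erez and Yamazaki \cite{PY} treated Poisson dates for L\'evy prices, and Boyarchenko and Levendorski\u{\i} \cite{BL} treated regular dates. Numerical methods for general random dates are developed in \cite{DLSV}. Recently, Saarinen and Taipale \cite{ST} proved, for general Markov processes, that the values under Erlang clocks converge to the value under constant intervals. We do not know of an earlier result that identifies the best renewal clock for this problem at a fixed rate.

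The solution for a single clock is classical in substance. The position is split into optimal stopping problems, in the manner of \cite{KS}, and these are solved by the argument of Darling, Liggett and Taylor \cite{DLT} and Mordecki \cite{Mo}. Spitzer's identity then expresses the efficiency through one function of time. The new step is to prove that this function is the tail of a mixture of Erlang laws with two phases, and that each such law produces a relative entropy. For this we use a property of completely monotone jumps that comes from the work of Rogers \cite{Ro} and Kwa\'snicki \cite{Kw}.

Section \ref{sec:model} describes the model and defines the efficiency. Section \ref{sec:main} proves \eqref{eq:intro} and its consequences. The proofs of the auxiliary results are collected in the Appendix.

\section{Market impact model with a renewal clock}\label{sec:model}

Let $Z$ be a L\'evy process with Gaussian coefficient $\sigma\ge0$, L\'evy measure $\Pi$ and generator $\Gen$, and put $\psi(\theta):=\ln\E[\e^{\theta Z_1}]$. The unaffected price is $X^0_t=x\e^{Z_t}$, with $x>0$, and gains are discounted at a rate $\delta>0$. We call $(Z,\delta)$ a \emph{market} if $\psi(\theta)<\delta$ for some $\theta>1$. By convexity,
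\[
\eta:=\delta-\psi(1)>0 .
\]
A market is \emph{completely monotone} if $\Pi$ has a density $\nu$ such that $\nu(z)$ and $\nu(-z)$ are completely monotone functions of $z>0$, possibly zero. It is \emph{one-sided} if $Z$ has no positive jumps and $\psi(n)=\delta$ for some $n>1$. The \emph{Black--Scholes markets} of \cite{HMP} are given by
\[
Z_t=\sigma W_t-bt,\qquad b=\tfrac12\sigma^2-\mu,\qquad \sigma>0,\quad 0<\mu<\delta,
\]
where $W$ is a Brownian motion. They have both properties.

A \emph{clock} is specified by a probability law $G$ on $(0,\infty)$ with finite mean $1/\gamma$, and $\gamma$ is its rate. The decision times $T_1<T_2<\cdots$ form a stationary renewal process independent of $Z$. Thus $T_1$ has density $\gamma G((t,\infty))$, and the later gaps are independent with law $G$. We write $\Poi_\gamma$ for the Poisson clock and $\Reg_\gamma$ for the \emph{regular} clock, whose gaps equal $1/\gamma$.

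The agent holds $y>0$ shares and observes the past of the price and of the clock. A strategy is an adapted, right-continuous, non-decreasing process $\xi$ of cumulative sales, with $\xi_{0-}=0$ and $\xi\le y$, that moves only at the times $T_i$. The affected price is $X^0_t\e^{-\lambda\xi_t}$, with $\lambda>0$, and each share sold costs $C>0$. A block of size $l$ sold from the price $X$ yields $X(1-\e^{-\lambda l})/\lambda-Cl$. If $\tau_l:=\inf\{t:\xi_t>l\}$, the expected discounted gains are therefore
\begin{equation}\label{eq:J}
J_{x,y}(\xi)=\int_0^y\E\big[\e^{-\delta\tau_l}\big(X^0_{\tau_l}\e^{-\lambda l}-C\big);\ \tau_l<\infty\big]\,\diff l .
\end{equation}
Let $u_G(x,y)$ be the supremum of \eqref{eq:J}, and let $u_\infty(x,y)$ be the supremum when $\xi$ may move at any time. Requiring complete liquidation would not change these values, because the remainder can be sold at an arbitrarily late date. In a Black--Scholes market, $u_{\Poi_\gamma}$ is the value function of \cite{HMP} and $u_\infty$ is that of \cite{GZ}.

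Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent gaps with law $G$, and let $\mathbf e$ be an exponential time of rate $\delta$, all independent of each other and of $Z$. Define
\[
M_G:=\max\{Z_{S_k}:S_k<\mathbf e\},\qquad M_\infty:=\sup_{t<\mathbf e}Z_t,\qquad
U_G:=\sum_{k\ge1}\frac{G^{*k}}{k},\qquad U_\infty(\diff t):=\frac{\diff t}{t}.
\]
We use Spitzer's identity and its analogue in continuous time; see \cite[Chapter XVIII]{Fe} and \cite[Section 45]{Sa}. For a clock $G$ and for $G=\infty$, they state that
\begin{equation}\label{eq:spitzer}
\ln\E[\e^{\theta M_G}]=\int_0^\infty\e^{-\delta t}\,\E\big[\e^{\theta Z_t^+}-1\big]\,U_G(\diff t)<\infty
\qquad\text{if }\theta\ge0,\ \psi(\theta)<\delta .
\end{equation}
Set $A_G:=\E[\e^{M_G}]$ and $F_G:=CA_G$, so that $C\le F_G\le F_\infty$. The next proposition is proved in the Appendix.

\begin{proposition}\label{prop:barrier}
In every market the barrier strategy
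\[
\xi_t=y\wedge\frac1\lambda\max_{T_i\le t}\big(\ln X^0_{T_i}-\ln F_G\big)^+
\]
is optimal, and $u_G(x,y)=\int_0^yV_G(x\e^{-\lambda l})\,\diff l$, where
\begin{equation}\label{eq:V}
V_G(x)=\E\Big[\e^{-\delta T_1}\big(x\e^{Z_{T_1}+M_G}/A_G-C\big)^+\Big]
\end{equation}
and $M_G$ is taken independent of $(T_1,Z_{T_1})$. In a one-sided market, $V_G(x)/x^n$ is non-increasing and equals a constant $\kappa_G$ on $(0,F_G]$. The same holds for $G=\infty$, with all times allowed and $T_1=0$.
\end{proposition}

The function $V_G$ is the value of a perpetual call with strike $C$ that can be exercised at the times $T_i$. Our results therefore apply to these options as well.

\subsection{Efficiency of a clock}
For $\theta>1$ with $\psi(\theta)<\delta$, define
\begin{equation}\label{eq:eff}
\Eff_\theta(G):=\frac{\int_0^\infty u_G(x,y)\,x^{-\theta-1}\,\diff x}{\int_0^\infty u_\infty(x,y)\,x^{-\theta-1}\,\diff x}.
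\end{equation}
By Proposition \ref{prop:barrier} this ratio is unchanged if $u$ is replaced by $V$, so it does not depend on $y$ or $\lambda$. In a one-sided market we also define $\Eff_n(G):=\kappa_G/\kappa_\infty$. The exponents for which $\Eff_\theta$ has now been defined are called \emph{admissible}. Lemma \ref{lem:mellin} below shows that all the numerators and denominators are finite and positive.

The exponent $n$ involves no averaging. By Proposition \ref{prop:barrier}, in a one-sided market and for any two clocks $G$ and $G'$,
\begin{equation}\label{eq:pointwise}
u_G(x,y)=\Eff_n(G)\,u_\infty(x,y)\ \ge\ \frac{\Eff_n(G)}{\Eff_n(G')}\,u_{G'}(x,y)
\qquad\text{for all }x\le F_G,\ y>0 .
\end{equation}
Thus an inequality between efficiencies gives an inequality between value functions on the whole waiting region of the better clock.

\section{Entropy formula and optimal clock}\label{sec:main}

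For a clock $G$ with Laplace transform $\widehat G$, and for $s>0$, let
\begin{equation}\label{eq:K}
\rho_G(s):=\E[\e^{-sT_1}]=\frac{\gamma(1-\widehat G(s))}{s},\qquad
K_G(s):=\frac{s\rho_G'(s)}{\rho_G(s)}-\ln\rho_G(s).
\end{equation}
Then $K_G(s)=\E[Y\ln Y]>0$ with $Y=\e^{-sT_1}/\rho_G(s)$, so $K_G(s)$ is a relative entropy. We also have
\begin{equation}\label{eq:Kprop}
K_G(0+)=0,\qquad K_G'(s)=s(\ln\rho_G)''(s),\qquad \frac{K_G(s)}{s^2}=\Big(\frac{\ln\rho_G(s)}{s}\Big)' .
\end{equation}

\subsection{Separation of the clock from the market}
Fix $\theta>1$ with $q:=\delta-\psi(\theta)\ge0$. The market will enter only through the function
\begin{equation}\label{eq:j}
j_\theta(t):=\e^{-\delta t}\,\E[\varphi(Z_t)],\qquad
\varphi(z):=\begin{cases}\e^{\theta z},& z<0,\\ 1+\theta(\e^z-1),& z\ge0.\end{cases}
\end{equation}
Since $\varphi(z)\le\theta\e^z$, we have $0<j_\theta(t)\le\theta\e^{-\eta t}$.

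The function $\varphi$ is of class $\mathrm C^1$, it is of class $\mathrm C^2$ away from the origin, and its first two derivatives are $O(\e^z)$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
j_\theta(t)=1-\int_0^t\e^{-\delta r}\,\E[\chi(Z_r)]\,\diff r,\qquad \chi:=(\delta-\Gen)\varphi ,
\end{equation}
where we set $\varphi''(0):=\varphi''(0+)$. This is justified by mollifying $\varphi$: the value $\varphi''(0)$ enters only if $\sigma>0$, and then $Z_r$ has a density. Moreover $|\chi(z)|\le c\,\e^z$, where $c$ is uniform for bounded $\theta$. Hence $|1-j_\theta(t)|\le ct$.

Let $\Delta(z):=\e^{\theta z}-1-\theta(\e^z-1)\ge0$. We can write $\varphi(z)$ either as $\e^{\theta z}-\Delta(z)1_{\{z>0\}}$ or as $1+\theta(\e^z-1)+\Delta(z)1_{\{z<0\}}$. These two forms give
\begin{equation}\label{eq:chi}
\chi(z)=\begin{cases}
\displaystyle q\,\e^{\theta z}+\int_{\{w>-z\}}\Delta(z+w)\,\Pi(\diff w),& z<0,\\[3mm]
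\displaystyle \theta\eta\,\e^z-(\theta-1)\delta-\int_{\{w<-z\}}\Delta(z+w)\,\Pi(\diff w),& z\ge0.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:mellin}
In every market, for every admissible $\theta$ and every clock $G$ of rate $\gamma$,
\begin{equation}\label{eq:time}
\Eff_\theta(G)=\frac{\gamma}{\eta}\exp\Big\{-\int_0^\infty j_\theta(t)\,U_G(\diff t)-\int_0^\infty\big(\e^{-\eta t}-j_\theta(t)\big)\frac{\diff t}{t}\Big\},
\end{equation}
and both integrals converge absolutely.
\end{lemma}

\begin{lemma}\label{lem:kw}
Let $Z$ be a L\'evy process whose L\'evy density is completely monotone on each half-line, and let $\beta>0$. Then $t^{-1}\E[Z_t\e^{-\beta Z_t};\,Z_t>0]$ is a completely monotone function of $t>0$.
\end{lemma}

Both lemmas are proved in the Appendix. The second is a form of the results of \cite{Kw} on the Wiener--Hopf factors as functions of the temporal variable. It leads to the main step.

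\begin{proposition}\label{prop:erlang}
In a completely monotone market, let $\theta>1$ satisfy $\psi(\theta)\le\delta$. There is a probability measure $\Lambda_\theta$ on $[\eta,\infty)$ such that
\begin{equation}\label{eq:mixture}
j_\theta(t)=\int(1+st)\,\e^{-st}\,\Lambda_\theta(\diff s),\qquad t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
We first show that $\e^{-z}\chi(z)/|z|$ is a completely monotone function of $|z|$ on each half-line.

Since $\psi(1)<\infty$, the measure that represents $\nu$ on $(0,\infty)$ in Bernstein's theorem is carried by $[1,\infty)$. Hence $\tilde\nu(z):=\e^z\nu(z)$ is again completely monotone on each half-line. For $r>0$, \eqref{eq:chi} gives
\[
\e^{r}\chi(-r)=q\,\e^{-(\theta-1)r}+\int_0^\infty\Delta(w)\,\e^{-w}\,\tilde\nu(w+r)\,\diff w .
\]
This is completely monotone in $r$, and it remains so after division by $r$.

For the positive half-line, note that
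\[
\theta\eta-(\theta-1)\delta=q+\psi(\theta)-\theta\psi(1)=q+\tfrac12\sigma^2\theta(\theta-1)+\int_\R\Delta(w)\nu(w)\,\diff w .
\]
By \eqref{eq:chi} this implies $\chi(0)\ge0$. For $z>0$ we have
\[
\frac{\e^{-z}\chi(z)}{z}=\chi(0)\frac{\e^{-z}}{z}+\theta\eta\,\frac{1-\e^{-z}}{z}
+\e^{-z}\int_0^\infty\Delta(-w)\,\frac{\nu(-w)-\nu(-w-z)}{z}\,\diff w .
\]
The function $(1-\e^{-az})/z=\int_0^a\e^{-\beta z}\diff\beta$ is completely monotone for each $a>0$. By Bernstein's theorem, the quotient in the last integral is a positive mixture of such functions. So all three terms are completely monotone.

It follows that there are measures $m_+$ and $m_-$ such that
\begin{equation}\label{eq:chimix}
\e^{-z}\chi(z)=\int|z|\,\e^{-\beta|z|}\,m_\pm(\diff\beta)\qquad\text{for }\pm z>0 .
\end{equation}
They are carried by $(0,\infty)$, because $\e^{-z}\chi(z)$ is bounded.

Let $\widetilde\Prob$ be the Esscher transform with density $\e^{Z_t-t\psi(1)}$, under which $Z$ has L\'evy density $\tilde\nu$. Then
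\begin{equation}\label{eq:cm}
\frac{\e^{-\delta t}\,\E[\chi(Z_t)]}{t}=\e^{-\eta t}\,\frac{\widetilde\E[\e^{-Z_t}\chi(Z_t)]}{t}.
\end{equation}
By \eqref{eq:chimix} and Lemma \ref{lem:kw}, applied to $Z$ and to $-Z$ under $\widetilde\Prob$, the events $\{Z_t>0\}$ and $\{Z_t<0\}$ contribute completely monotone functions of $t$. The probability $\widetilde\Prob(Z_t=0)$ vanishes for all $t>0$ unless $Z$ is compound Poisson without drift. In that case it equals $\e^{-at}$ for some $a\ge0$, and its contribution is completely monotone because $\chi(0)\ge0$.

Thus \eqref{eq:cm} equals $\int\e^{-st}m(\diff s)$ for a measure $m$ on $[0,\infty)$. By \eqref{eq:dynkin} and $j_\theta(\infty)=0$, the measure $m$ has no atom at zero and
\[
j_\theta(t)=\int_t^\infty\!\!\int r\,\e^{-sr}\,m(\diff s)\,\diff r=\int(1+st)\,\e^{-st}\,\frac{m(\diff s)}{s^2}.
\]
Put $\Lambda_\theta(\diff s):=m(\diff s)/s^2$. Its mass is $j_\theta(0)=1$, and it is carried by $[\eta,\infty)$ because $j_\theta(t)\le\theta\e^{-\eta t}$.
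\end{proof}

\begin{theorem}[Entropy formula]\label{thm:entropy}
Consider a completely monotone market and an admissible exponent $\theta$. The probability measure $\Lambda_\theta$ depends only on $Z$, $\delta$ and $\theta$, and for every clock $G$,
\begin{equation}\label{eq:entropy}
\Eff_\theta(G)=\exp\Big\{-\int K_G(s)\,\Lambda_\theta(\diff s)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
By the definition of $U_G$ and \eqref{eq:K},
\begin{equation}\label{eq:ULaplace}
\int_0^\infty\e^{-st}\,U_G(\diff t)=-\ln(1-\widehat G(s))=-\ln\rho_G(s)+\ln\frac\gamma s .
\end{equation}
Applying the operator $1-s\,\diff/\diff s$ to both sides, we obtain
\[
\int_0^\infty(1+st)\,\e^{-st}\,U_G(\diff t)=K_G(s)+\ln\frac\gamma s+1 .
\]
For $s\ge\eta$, Frullani's integral gives
\[
\int_0^\infty\big(\e^{-\eta t}-\e^{-st}\big)\frac{\diff t}{t}-\int_0^\infty st\,\e^{-st}\,\frac{\diff t}{t}=\ln\frac s\eta-1 .
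\]
The three integrands in these two identities are non-negative, so we may integrate against $\Lambda_\theta$ and use \eqref{eq:mixture}. The left-hand sides become the two integrals in \eqref{eq:time}, which are finite. Their sum is $\int K_G\,\diff\Lambda_\theta+\ln(\gamma/\eta)$, and \eqref{eq:entropy} follows.
\end{proof}

\subsection{Comparison of two clocks}
In the model of \cite{HMP} the measure $\Lambda_n$ is explicit. The computation is in the Appendix.

\begin{lemma}\label{lem:BS}
In a Black--Scholes market let $\zeta(s):=\big(b+\sqrt{b^2+2\sigma^2(\delta-s)}\big)/\sigma^2$, where the square root of a negative number has positive imaginary part. Then, with arguments taken in $[0,\pi]$,
\begin{equation}\label{eq:BS}
\Lambda_n(\diff s)=\frac{n\eta\arg(\zeta(s)-1)-(n-1)\delta\arg\zeta(s)}{\pi s^2}\,\diff s .
\end{equation}
\end{lemma}

\begin{theorem}[Comparison of clocks]\label{thm:compare}
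For any two clocks $G$ and $G'$, not necessarily of the same rate,
\begin{equation}\label{eq:worst}
\inf\frac{\Eff_\theta(G)}{\Eff_\theta(G')}=\exp\Big\{-\sup_{s>0}\big(K_G(s)-K_{G'}(s)\big)\Big\},
\end{equation}
where the infimum is over all completely monotone markets and admissible exponents. It is unchanged if restricted to Black--Scholes markets and $\theta=n$. In particular, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $K_G(s)\le K_{G'}(s)$ for all $s>0$;
\item $\Eff_\theta(G)\ge\Eff_\theta(G')$ in every completely monotone market, for all admissible $\theta$;
\item $u_G(x,y)\ge u_{G'}(x,y)$ in every Black--Scholes market, for all $x\le F_G$ and $y>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Lambda_\theta$ is a probability measure, \eqref{eq:entropy} gives the inequality $\ge$ in \eqref{eq:worst}.

For the converse, fix $0<\mu<\delta$ and let $\sigma\downarrow0$ in a Black--Scholes market. Then $n\to\delta/\mu$. For each fixed $s$, the number $\zeta(s)$ is eventually real and tends to $(\delta-s)/\mu$. The density in \eqref{eq:BS} therefore converges almost everywhere to
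\begin{equation}\label{eq:limitdensity}
\frac{\eta\delta}{\mu s^2}\,1_{(\eta,\delta)}(s),
\end{equation}
which is a probability density because $\eta=\delta-\mu$. The densities are bounded by a constant times $s^{-2}1_{\{s\ge\eta\}}$, and \eqref{eq:Kprop} gives
\[
\int_\eta^\infty\frac{K_G(s)}{s^2}\,\diff s\le-\frac{\ln\rho_G(\eta)}{\eta}<\infty ,
\]
and likewise for $G'$. By dominated convergence, $\int(K_G-K_{G'})\,\diff\Lambda_n$ tends to the mean of $K_G-K_{G'}$ under \eqref{eq:limitdensity}. As $\mu\downarrow0$ this mean tends to $K_G(\delta)-K_{G'}(\delta)$. Since $\delta>0$ is arbitrary, \eqref{eq:worst} follows.

Now (i) implies (ii) by \eqref{eq:entropy}, and (ii) implies (iii) by \eqref{eq:pointwise}. If (iii) holds, the choice $x=C$ gives $\Eff_n(G)\ge\Eff_n(G')$ in every Black--Scholes market, and \eqref{eq:worst} gives (i).
\end{proof}

\subsection{Optimality of the regular clock}
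Let $\Gamma_{\alpha,\gamma}$ be the clock whose gaps have the gamma law with shape $\alpha>0$ and mean $1/\gamma$. The case $\alpha=1$ is $\Poi_\gamma$, and integer values of $\alpha$ give the Erlang clocks. With $r=s/\gamma$, \eqref{eq:K} yields
\begin{equation}\label{eq:explicitK}
K_{\Poi_\gamma}(s)=\ln(1+r)-\frac{r}{1+r},\qquad
K_{\Reg_\gamma}(s)=\ln\frac{r}{1-\e^{-r}}-1+\frac{r}{\e^r-1}.
\end{equation}

\begin{theorem}[Optimal clock]\label{thm:optimal}
In every completely monotone market, for every admissible $\theta$ and every $\gamma>0$, the following statements hold.
\begin{enumerate}[\rm(i)]
\item $\Eff_\theta(G)<\Eff_\theta(\Reg_\gamma)$ for every clock $G\ne\Reg_\gamma$ of rate $\gamma$.
\item $\Eff_\theta(\Gamma_{\alpha,\gamma})$ is strictly increasing in $\alpha$, and tends to $\Eff_\theta(\Reg_\gamma)$ as $\alpha\to\infty$.
\item We have
\begin{equation}\label{eq:sandwich}
c_*\,\Eff_\theta(\Reg_\gamma)\le\Eff_\theta(\Poi_\gamma)<\Eff_\theta(\Reg_\gamma)<\Eff_\theta(\Poi_{\sqrt{12}\,\gamma}),
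\end{equation}
where
\[
c_*:=\min_{r>0}\frac{r}{(1+r)(1-\e^{-r})}\exp\Big\{\frac{r}{\e^r-1}-\frac1{1+r}\Big\}\approx0.716 .
\]
\end{enumerate}
The constants in \eqref{eq:sandwich} are sharp, already for Black--Scholes markets and $\theta=n$. The first inequality fails in some such market if $c_*$ is increased, the second if the Poisson rate is increased, and the third if the Poisson rate is decreased.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:entropy} it suffices to compare entropies at each $s>0$. By scaling, we may do this with $\gamma=1$.

(i) We use the bathtub principle. Fix $s$, put $k:=K_{\Reg_1}(s)$, and let $p\le1$ be the density of $T_1$ for the clock $G$. For $t\in\R$ define
\[
Y(t):=\frac{\e^{-st}}{\rho_G(s)},\qquad f(t):=Y(t)\ln Y(t)-(1+k)Y(t)+1 .
\]
Then $\int fp\,\diff t=K_G(s)-k$. As a function of $Y$, $f$ is strictly convex with its minimum at $\e^k$. So $f$ is first strictly decreasing and then strictly increasing in $t$. Hence there are an interval $I$ of length one and a level $f_0$ such that $f<f_0$ in the interior of $I$ and $f>f_0$ outside its closure. Since $0\le p\le1$,
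\[
\int fp\,\diff t-\int_If\,\diff t=\int(f-f_0)(p-1_I)\,\diff t\ge0,
\]
with equality only if $p=1_I$ almost everywhere. That happens only for $G=\Reg_1$.

Let $w:=\int_IY\,\diff t$. On $I$, the function $Y/w$ is a translate of the tilted density of the uniform law on $[0,1]$. Thus $\int_IY\ln Y\,\diff t=wk+w\ln w$, and
\[
\int_If\,\diff t=w\ln w-w+1\ge0 .
\]
Therefore $K_G(s)>k$ whenever $G\neq\Reg_1$.

(ii) Put $v:=s/(\alpha+s)$ and $\ell:=-\ln(1-v)$. The Laplace transform of a gap is $\e^{-\alpha\ell}$, so
\[
K_{\Gamma_{\alpha,1}}(s)=\ln s-1-\ln(1-\e^{-\alpha\ell})+\frac{\alpha v}{\e^{\alpha\ell}-1}.
\]
We have $\partial_\alpha(\alpha\ell)=\ell-v>0$ and $\partial_\alpha(\alpha v)=v^2$. Using $1-\e^{-\alpha\ell}<\alpha\ell$, we get
\[
(\e^{\alpha\ell}-1)\,\partial_\alpha K_{\Gamma_{\alpha,1}}(s)
=v^2-(\ell-v)\Big(1+\frac{\alpha v}{1-\e^{-\alpha\ell}}\Big)
<\frac{v^2+v^2\ell-\ell^2}{\ell}.
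\]
If $H_i$ denotes the $i$-th harmonic number, then
\[
\ell^2-v^2-v^2\ell=\sum_{i\ge3}\Big(\frac{2H_{i-1}}{i}-\frac1{i-2}\Big)v^i\ge0,
\]
because $2H_{i-1}\ge3\ge i/(i-2)$ for $i\ge3$. Hence the entropy is strictly decreasing in $\alpha$. As $\alpha\to\infty$, both $\alpha\ell$ and $\alpha v$ tend to $s$, so the entropy tends to $K_{\Reg_1}(s)$. Dominated convergence in \eqref{eq:entropy} gives the limit.

(iii) The first inequality and its sharpness follow from \eqref{eq:worst} and \eqref{eq:explicitK}. The second is a case of (i). For the third, the bound $2\cosh s-2>s^2+s^4/12$ gives
\[
(\ln\rho_{\Reg_1})''(s)=\frac1{s^2}-\frac1{2\cosh s-2}>\frac1{s^2+12}>\frac1{(s+\sqrt{12})^2}=(\ln\rho_{\Poi_{\sqrt{12}}})''(s).
\]
By \eqref{eq:Kprop}, $K_{\Reg_1}>K_{\Poi_{\sqrt{12}}}$ on $(0,\infty)$.

Finally, by \eqref{eq:explicitK}, the difference $K_{\Reg_1}(s)-K_{\Poi_c}(s)$ tends to $\ln c$ as $s\to\infty$. As $s\to0$ it equals $\frac12(\frac1{12}-c^{-2})s^2+o(s^2)$. So it takes a positive value if $c>1$, and a negative value if $c<\sqrt{12}$. Theorem \ref{thm:compare} gives the remaining assertions.
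\end{proof}

\begin{remark}
In a Black--Scholes market, \eqref{eq:pointwise} and \eqref{eq:sandwich} give
\[
u_{\Poi_\gamma}(x,y)<u_{\Reg_\gamma}(x,y)<u_{\Poi_{\sqrt{12}\,\gamma}}(x,y)
\]
for every $y>0$ and every $x$ below the barriers of the last two clocks. The two outer terms are given in closed form in \cite{HMP}.
\end{remark}

\subsection{When randomising helps}
We end with two examples that mark the limits of these results.

\begin{remark}\label{rem:spread}
Let $G$ give mass $1/2$ to each of $1$ and $5$. Obtain $G'$ by splitting the mass at $1$ equally between $1/2$ and $3/2$, which is a mean-preserving spread. For bounded gaps $K_G(s)\sim\frac12s^2\operatorname{Var}(T_1)$ as $s\to0$, and
\[
\operatorname{Var}(T_1)=\tfrac13\gamma\,\E[S_1^3]-\big(\tfrac12\gamma\,\E[S_1^2]\big)^2 .
\]
This variance is $2.305\ldots$ for $G$ and $2.256\ldots$ for $G'$. By Theorem \ref{thm:compare}, the more variable clock $G'$ is strictly more efficient in some Black--Scholes market.
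\end{remark}

\begin{proposition}\label{prop:counter}
There are a one-sided market, with jumps of a fixed size, and a clock $G$ of some rate $\gamma$ such that $\Eff_n(G)>\Eff_n(\Reg_\gamma)$.
\end{proposition}

The proof is in the Appendix. It shows that complete monotonicity cannot be dropped from Theorem \ref{thm:optimal}(i).

\begin{remark}
Two questions are left open. At prices above the barrier, we compare value functions only through the averages \eqref{eq:eff}, and we do not know whether the regular clock is best at each such price. Our proofs also do not cover clocks with dependent gaps, or random gaps that are known to the agent in advance.
\end{remark}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the auxiliary results}

\begin{proof}[Proof of Proposition \ref{prop:barrier}]
We follow \cite{DLT,Mo}. Take $\mathbf e$ independent of the price and the clock, and on $\{T_i<\mathbf e\}$ define
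\[
I_{T_i}:=\frac{1}{A_G}\max\{X^0_{T_k}:k\ge i,\ T_k<\mathbf e\}-C .
\]
Given $\{T_i<\mathbf e\}$ and the past up to $T_i$, the maximum has the law of $X^0_{T_i}\e^{M_G}$. So $I_{T_i}$ has conditional mean $X^0_{T_i}-C$. For every stopping time $\tau$ with values in $\{T_1,T_2,\dots,\infty\}$ it follows that
\[
\E\big[\e^{-\delta\tau}(X^0_\tau-C);\,\tau<\infty\big]=\E[I_\tau;\,\tau<\mathbf e]\le\E[I_{T_1}^+;\,T_1<\mathbf e]=V_G(x).
\]
Equality holds when $\tau$ is the first $T_i$ with $X^0_{T_i}>F_G$. Indeed, $I_\tau=I_{T_1}>0$ on $\{\tau<\mathbf e\}$, and $I_{T_1}\le0$ on $\{T_1<\mathbf e\le\tau\}$.

Apply this bound to each $\tau_l$ in \eqref{eq:J}, with initial price $x\e^{-\lambda l}$. For the barrier strategy, $\tau_l$ is the first $T_i$ with $X^0_{T_i}\e^{-\lambda l}>F_G$. So this strategy attains the bound for all $l<y$ at once.

Now let the market be one-sided and let $x<x'$. The first time $\varsigma$ at which $X^0$ exceeds $x'$ satisfies $X^0_\varsigma=x'$ on $\{\varsigma<\infty\}$, and $\E[\e^{-\delta\varsigma}]=(x/x')^n$. The clock is stationary and independent of $Z$, so its law is unchanged by the shift by $\varsigma$. Hence stopping at the first $T_i\ge\varsigma$ with $X^0_{T_i}>F_G$ yields $(x/x')^nV_G(x')$. This is at most $V_G(x)$. If $x'\le F_G$, the rule is the optimal one and equality holds.

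For $G=\infty$ the same proof applies, with suprema over all times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mellin}]
The integrals converge by \eqref{eq:ULaplace} and the bounds $j_\theta(t)\le\theta\e^{-\eta t}$ and $|1-j_\theta(t)|\le ct$.

Suppose first that $q>0$. For $w>0$,
\[
\int_0^\infty(xw-C)^+x^{-\theta-1}\,\diff x=c_\theta w^\theta,\qquad c_\theta:=\frac{C^{1-\theta}}{\theta(\theta-1)} .
\]
With the convention $\rho_\infty=1$, \eqref{eq:V} therefore gives
\[
\widehat V_G(\theta):=\int_0^\infty V_G(x)\,x^{-\theta-1}\,\diff x=c_\theta\,\rho_G(q)\,\frac{\E[\e^{\theta M_G}]}{A_G^\theta}.
\]
Note that $(\e^{\theta z^+}-1)-\theta(\e^{z^+}-1)=\e^{\theta z}-\varphi(z)$. By \eqref{eq:spitzer}, the logarithm of the last quotient is thus $\int(\e^{-qt}-j_\theta(t))\,U_G(\diff t)$. Using \eqref{eq:ULaplace} for a clock, and Frullani's integral for $G=\infty$, we obtain
\begin{equation}\label{eq:Vhat}
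\begin{split}
q\widehat V_G(\theta)&=c_\theta\,\gamma\exp\Big\{-\int_0^\infty j_\theta(t)\,U_G(\diff t)\Big\},\\
q\widehat V_\infty(\theta)&=c_\theta\,\eta\exp\Big\{\int_0^\infty\big(\e^{-\eta t}-j_\theta(t)\big)\frac{\diff t}{t}\Big\}.
\end{split}
\end{equation}
The ratio of these two expressions is \eqref{eq:time}.

In a one-sided market, $V_G(x)=\kappa_Gx^n$ for $x\le C$ and $V_G(x)\le x$ for all $x$. Hence $q\widehat V_G(\theta)\to\psi'(n)\kappa_G$ as $\theta\uparrow n$, and likewise for $G=\infty$. The bounds on $j_\theta$ are uniform for $\theta\in(1,n]$, so we may pass to the limit in \eqref{eq:Vhat}. Since $\psi'(n)>0$, this proves \eqref{eq:time} for $\theta=n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kw}]
Suppose first that $\sigma>0$ and that the L\'evy density is a finite sum of exponentials on each half-line. Then $\psi$ extends to the rational function $\psi(z)=zR(z)$, where
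\[
R(z)=d+\frac{\sigma^2}{2}z+\sum_k\frac{c_k}{r_k-z},\qquad d\in\R,\quad c_k>0,\quad r_k\in\R\setminus\{0\}.
\]
Let $\tau>0$. The function $R(z)-\tau/z$ maps the upper half-plane into itself, so all roots of $\psi(z)=\tau$ are real. At such a root, $\psi'(z)=\tau/z+zR'(z)$ has the sign of $z$.

Let $z_i(\tau)$ be the positive roots. The Wiener--Hopf factorisation \cite[Section 45]{Sa} of the rational function $\tau/(\tau-\psi)$ gives
\[
\exp\Big\{\int_0^\infty\e^{-\tau t}\,\E\big[\e^{-\beta Z_t^+}-1\big]\frac{\diff t}{t}\Big\}
=\prod_i\frac{z_i(\tau)}{z_i(\tau)+\beta}\prod_{r_k>0}\frac{r_k+\beta}{r_k}.
\]
Taking the logarithmic derivative in $\beta$, we get
\[
f(\tau):=\int_0^\infty\e^{-\tau t}\,\frac{\E[Z_t\e^{-\beta Z_t};\,Z_t>0]}{t}\,\diff t=\sum_i\frac1{z_i(\tau)+\beta}-\sum_{r_k>0}\frac1{r_k+\beta}.
\]

If $\operatorname{Im}\tau>0$, the equation $\psi(z)=\tau$ has no real root, and its degree does not depend on $\tau$. So the sum of $1/(z+\beta)$ over its roots in the upper half-plane is holomorphic in $\tau$, with non-positive imaginary part. By the sign of $\psi'$, for $\tau$ near $(0,\infty)$ these roots are exactly the continuations of the $z_i(\tau)$.

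Thus the non-negative function $f$ extends holomorphically to the upper half-plane with $\operatorname{Im}f\le0$. Such a function is a Stieltjes function \cite[Chapter 7]{SSV}. Since $f(\infty)=0$, it is the Laplace transform of a completely monotone function. The claim follows from the uniqueness of Laplace transforms.

In general, approximate the Bernstein measures of the L\'evy density by finitely supported measures, adjust the drift, and add a small Brownian part. This exhibits $Z$ as a limit in law of processes of the above type. The function $z^+\e^{-\beta z^+}$ is bounded and continuous, and pointwise limits of completely monotone functions are completely monotone.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:BS}]
By \eqref{eq:chi}, $\chi(z)=(n\eta\,\e^z-(n-1)\delta)1_{\{z\ge0\}}$. Let $\Phi(\tau):=\zeta(-\tau)$, which for $\tau\ge0$ is the positive root of $\psi=\delta+\tau$. The resolvent density of $Z$ at rate $\delta+\tau$ is $\Phi'(\tau)\e^{-\Phi(\tau)z}$ for $z>0$. Hence, for $a\in\{0,1\}$,
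\[
\int_0^\infty\e^{-(\delta+\tau)t}\,\E[\e^{aZ_t};\,Z_t>0]\,\diff t=\frac{\Phi'(\tau)}{\Phi(\tau)-a}
=\frac1\pi\int_0^\infty\frac{\arg(\zeta(s)-a)}{(s+\tau)^2}\,\diff s .
\]
The last equality is the derivative of the exponential representation of the complete Bernstein function $\Phi-a$; see \cite[Chapter 6]{SSV}. Inverting the Laplace transform gives
\[
\e^{-\delta t}\,\E[\e^{aZ_t};\,Z_t>0]=\frac t\pi\int_0^\infty\e^{-st}\arg(\zeta(s)-a)\,\diff s .
\]
This identifies the measure $m$ in the proof of Proposition \ref{prop:erlang}, and \eqref{eq:BS} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $Z_t=a(t-N_t)$, where $N$ is a Poisson process of rate one and $a>0$ is small. Then $\psi(\theta)=a\theta+\e^{-a\theta}-1$. Take $\delta:=\psi(2)$, so that $n=2$. We have $2\eta-\delta=(1-\e^{-a})^2$, and $\delta,\eta=O(a^2)$ as $a\downarrow0$. By \eqref{eq:chi},
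\[
\chi(z)=\Big(2\eta\,\e^z-\delta-(1-\e^{z-a})^2\,1_{\{z<a\}}\Big)1_{\{z\ge0\}} .
\]
This function is continuous and piecewise smooth, with $|\chi|+|\chi'|=O(\e^z)$.

Write $j=j_2$. By \eqref{eq:dynkin}, $j'$ is locally Lipschitz and its right derivative satisfies
\[
-j''(t+)=\e^{-\delta t}\,\E[g(Z_t)]=O(\e^{-\eta t}),\qquad g(z):=a\chi'(z+)+\chi(z-a)-(1+\delta)\chi(z).
\]
At integer times $Z$ lies in $a\mathbb Z$. The function $g$ vanishes at the negative points of this lattice, and
\begin{align*}
g(0)&=2a\eta+2a\e^{-a}(1-\e^{-a}),\\
g(ai)&=\delta^2-2\eta^2\e^{ai}-(1-\e^{-a})^2\,1_{\{i=1\}},\qquad i\ge1 .
\end{align*}
Moreover $\Prob(Z_k=0)=\Prob(Z_k=a)=p_k:=\e^{-k}k^k/k!$ for integers $k\ge1$. Since $\sum_{k\ge1}\e^{-\eta k}\le1/\eta$, we obtain
\[
-\sum_{k\ge1}j''(k+)\ge\Big(2a\e^{-a}(1-\e^{-a})-(1-\e^{-a})^2\Big)\sum_{k\ge1}\e^{-\delta k}p_k-2\eta .
\]
As $a\downarrow0$, the factor in brackets is asymptotic to $a^2$, while the series tends to $\sum_kp_k=\infty$. We may therefore fix $a$ so that $\sum_kj''(k+)<0$.

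Let $G$ give mass $1/2$ to each of $1$ and $1+2\varepsilon$, so that $\gamma=1/(1+\varepsilon)$. Then $S_k\in[k,k+2\varepsilon k]$ and $\operatorname{Var}(S_k)=k\varepsilon^2$. Expand $j$ to second order on the right of each integer $k$. As $\varepsilon\downarrow0$,
\[
\int j\,\diff U_G-\int j\,\diff U_{\Reg_\gamma}=\sum_{k\ge1}\frac{\E[j(S_k)]-j(\E[S_k])}{k}=\frac{\varepsilon^2}{2}\sum_{k\ge1}j''(k+)+o(\varepsilon^2).
\]
Dominated convergence applies here because the $k$-th term is $O(\varepsilon^2\e^{-\eta k})$. The difference is negative for small $\varepsilon$, and Lemma \ref{lem:mellin} gives $\Eff_2(G)>\Eff_2(\Reg_\gamma)$.
\end{proof}

\end{document}
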